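# A Sharp Threshold for R-Estimation of a High-Dimensional Common Principal Component

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ elliptical samples with known centers, whose scatter matrices have one positive spike in a common direction. The dimension $k$ is proportional to the sample sizes. The radial densities may differ across samples and vary with $k$. They are assumed nonincreasing and log-concave in the logarithm of the radius, which covers the Student, power-exponential and log-concave elliptical laws. We determine the exact threshold above which the common direction can be estimated better than by chance. Below it, every estimator fails, even if the densities are known. Above it, a single spectral estimator based on signs and ranks succeeds without knowing them. For radial laws that are sufficiently concentrated, this threshold is strictly below that of Baik, Ben Arous and Péché. Under the uniform law on an ellipsoid with eigenvalue ratio $1+\lambda$, classical PCA needs $k/\lambda^2$ observations, whereas $k/(3\lambda(1+\lambda))$ are enough with ranks. With specified densities and spike sizes, signs and ranks also attain the parametric minimax risk asymptotically, at the price of $o(k)$ extra observations.

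*Keywords and phrases:* common principal components, elliptical densities, high dimension, phase retrieval, phase transition, ranks, R-estimation.

## 1 Introduction

Principal component analysis (PCA) is most needed when the dimension $k$ is large, and this is also when it can fail completely. Take $n$ Gaussian observations with covariance matrix $\mathbf I_k+\lambda\boldsymbol\beta\boldsymbol\beta'$, where $\|\boldsymbol\beta\|=1$ and $n/k\to\gamma$. The leading sample eigenvector is asymptotically correlated with $\boldsymbol\beta$ only if $\gamma\lambda^2>1$ (Baik *et al.* 2005; Baik and Silverstein 2006; Paul 2007). For Gaussian data, this *BBP threshold* is a barrier for all methods; see Onatski *et al.* (2013) and Perry *et al.* (2018).

In fixed dimension, departures from Gaussianity can be turned into gains. Hallin, Paindaveine and Verdebout (2013), hereafter HPV, study the common principal components (CPC) model of Flury (1984) with a different elliptical law in each sample. They weight the sign of each observation by a score of the rank of its distance to the center, and obtain R-estimators that are efficient at chosen radial densities. High-dimensional elliptical PCA, by contrast, mostly treats the distances as a nuisance to be removed (Han and Liu 2018; Feng 2026; Wang *et al.* 2026). Radial weights have been used for robustness by Raymaekers and Rousseeuw (2019).

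Discarding the distances seems harmless. After division by $k$, the Gaussian and Student scores of HPV tend to one as $k\to\infty$, so the ranks drop out. This is not so for the power-exponential law in their simulations, however, if its exponent is kept larger than the dimension, as it is there. Can ranks, then, move the phase transition itself? If so, how far, and could any other use of the data move it further?

We answer these questions for one common component with positive spikes, known centers, and the radial densities of Assumption (A2) below. We define an explicit index $\Lambda$, additive over the samples, and prove the following.

(i) If $\Lambda<1$, no estimator does better than chance.

(ii) If $\Lambda>1$, a spectral R-estimator does, without knowledge of the densities or eigenvalues.

(iii) The index exceeds its BBP value in the limit if and only if, in some sample, the radius has relative fluctuations of order $1/k$. The uniform law on an ellipsoid is the most favorable case.

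(iv) At specified densities and spike sizes, signs and ranks have asymptotic relative efficiency one with respect to the full data.

The reason is that a concentrated radius makes $\|\mathbf X\|$ a noisy measurement of $(\boldsymbol\beta'\mathbf X)^2$, so that PCA contains a phase retrieval problem. The spectral part of our analysis adapts the work of Lu and Li (2020), Mondelli and Montanari (2019) and Luo *et al.* (2019) on that problem. The form of the optimal score and of the overlap formula is theirs. In other models, gains over PCA are known from entrywise transformations (Perry *et al.* 2018) and from weighting heteroskedastic samples (Hong *et al.* 2023).

The main difficulty is (i). The second-moment bound of Mondelli and Montanari matches the spectral threshold for vanishing noise, but not in general. The variational formula of Barbier *et al.* (2019) is exact for generalized linear models, but it leaves a nonconvex optimization problem to be solved for each noise law. We transfer that formula to elliptical data, and solve the optimization problem below the threshold for our whole nonparametric class by means of a new entropy inequality.

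Section 2 gives the assumptions and this inequality. Section 3 describes the estimators and their asymptotic properties. Section 4 treats the one-sample case, and Section 5 lists what is not covered. The proofs are in the appendix.

## 2 Main assumptions and an entropy inequality

### 2.1 Elliptical densities

**Assumption (A1).** The $k$-vectors $\mathbf X_{ij}$, $j=1,\dots,n_i$, $i=1,\dots,m$, are independent. The density of $\mathbf X_{ij}$ is proportional to $f_i((\mathbf x'\boldsymbol\Sigma_i^{-1}\mathbf x)^{1/2})$, where
$$\boldsymbol\Sigma_i=\sigma_i^2(\mathbf I_k+\lambda_i\boldsymbol\beta\boldsymbol\beta'),\qquad\|\boldsymbol\beta\|=1 .$$
The number $m$ and the spikes $\lambda_i>0$ are fixed, while $f_i$ and $\sigma_i$ may depend on $k$.

**Assumption (A2).** Each $f_i$ is nonincreasing, and $t\mapsto\log f_i(e^t)\in[-\infty,\infty)$ is concave.

For smooth positive $f$, (A2) says that the optimal score function $K_f$ of HPV is nonnegative and nondecreasing. It holds for all Student and power-exponential laws, and for all log-concave elliptical laws. Neither moments nor finite Fisher information are required.

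Let $d_{ij}:=\|\boldsymbol\Sigma_i^{-1/2}\mathbf X_{ij}\|$ and $\xi_{ij}:=k\log d_{ij}$. The density $p_i^{(k)}$ of $\xi_{ij}$ is proportional to $e^yf_i(e^{y/k})$. Thus (A2) means that it belongs to
$$\mathcal P:=\{p:\ p\text{ is a log-concave density on }\mathbb R\text{ and }e^{-y}p(y)\text{ is nonincreasing}\}.$$
For $p\in\mathcal P$, the measure $\mu(\mathrm dz):=-e^z\,\mathrm d(e^{-z}p(z))$ is a probability, and $p(y)=\int_{z>y}e^{y-z}\mu(\mathrm dz)$ a.e. A variable with density $p$ can therefore be written
$$\xi=\zeta-\mathcal E,\tag{2.1}$$
with $\zeta\sim\mu$ and $\mathcal E$ an independent standard exponential. In particular, $p\le1$. The uniform law on an ellipsoid corresponds to a constant $\zeta$.

### 2.2 Sample sizes, signs and ranks

**Assumption (A3).** As $k\to\infty$, $n_i/k\to\gamma_i\in(0,\infty)$ for each $i$.

Mahalanobis distances are not available without a preliminary estimator. We use instead the signs $\mathbf U_{ij}:=\mathbf X_{ij}/\|\mathbf X_{ij}\|$ and the ranks $R_{ij}$ of $\|\mathbf X_{ij}\|$ within sample $i$. The sign is independent of $\xi_{ij}$, its law does not depend on $f_i$, and
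$$k\log(\|\mathbf X_{ij}\|/\sigma_i)=\xi_{ij}-\frac k2\log\Big(1-\frac{\lambda_i}{1+\lambda_i}(\boldsymbol\beta'\mathbf U_{ij})^2\Big).\tag{2.2}$$
Estimators $\hat{\boldsymbol\beta}$ are unit vectors, possibly randomized. They are assessed by their *overlap* $(\hat{\boldsymbol\beta}{}'\boldsymbol\beta)^2$.

### 2.3 An entropy inequality

Since $\sqrt k\,\boldsymbol\beta'\mathbf U_{ij}$ is asymptotically normal, (2.2) leads to a scalar model. For $\lambda>0$ and $p\in\mathcal P$, let $S\sim\mathcal N(0,1+\lambda)$ and $\xi\sim p$ be independent, and put
$$Y:=\xi+hS^2/2,\qquad h:=\lambda/(1+\lambda).\tag{2.3}$$
Define
$$a(y):=\mathrm E[S^2\mid Y=y]-1,\qquad\mathcal J(\lambda,p):=\mathrm E[a^2(Y)].$$
This quantity will play the part of the radial Fisher information $\mathcal J_k(f)$ in HPV. Note that $\mathrm E\,a(Y)=\lambda$.

For $q\in[0,1]$, let $V_q:=\sqrt q\,S+\sqrt{1-q}\,Z$, with $Z$ an independent standard normal. Writing KL for the Kullback–Leibler divergence, set
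$$\Psi(q):=\mathrm E\,\mathrm{KL}\big(\mathrm P_{V_q\mid Y}\,\big\|\,\mathcal N(0,1)\big),\qquad\kappa(q):=-\tfrac12\big(q+\log(1-q)\big).$$
Finally, let $\alpha(c):=c\varphi(c)/\bar\Phi(c)$ for $c\ge0$, where $\varphi$ and $\bar\Phi$ are the standard normal density and survival function.

**Proposition 2.1** *Let $p\in\mathcal P$ and $\lambda>0$.*

*(i) The function $a$ is nonnegative and nondecreasing.*

*(ii) We have*
$$\lambda^2+\frac{\lambda^2(1+\lambda)^2}{\mathrm{Var}\,\xi+\lambda^2/2}\le\mathcal J(\lambda,p)\le\mathcal J_{\rm unif}(\lambda):=\lambda\,\mathrm E\,\alpha\Big(\sqrt{(1+\lambda)\chi^2_3}\Big).$$
*The upper bound is attained by the uniform law on an ellipsoid, and $3\lambda+3\lambda^2<\mathcal J_{\rm unif}(\lambda)<4\lambda+3\lambda^2$.*

*(iii) The map $\lambda\mapsto\mathcal J(\lambda,p)/\lambda$ is nondecreasing.*

*(iv) For all $q\in[0,1)$, $\Psi(q)\le\mathcal J(\lambda,p)\,\kappa(q)$.*

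See the appendix for the proof. Part (iv), which rests on (iii), bounds an entropy by a quantity that involves conditional second moments only. This is what prevents nonspectral methods from having a lower threshold.

## 3 R-estimation of a common principal component

### 3.1 Spectral R-estimators

Let $\mathrm K=(K_1,\dots,K_m)$ be nonnegative nondecreasing score functions on $(0,1)$. We denote by $\hat{\boldsymbol\beta}_{\mathrm K}$ a leading unit eigenvector of
$$\mathbf S_{\mathrm K}:=\sum_{i=1}^m\sum_{j=1}^{n_i}K_i\Big(\frac{R_{ij}}{n_i+1}\Big)\mathbf U_{ij}\mathbf U_{ij}'.\tag{3.1}$$
The inner sums are the rank-weighted sign matrices of HPV, computed at spherical shape.

Let $\bar a_i$ be the quantile function of $a(Y)$ in model (2.3) with parameters $(\lambda_i,p_i^{(k)})$. The scores suited to these parameters are
$$K_i^*:=\bar a_i/(1+\bar a_i).$$

When the parameters are unknown, we select the scores from the data.

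1. Fix an enumeration $\mathrm K^{[1]},\mathrm K^{[2]},\dots$ of the $m$-tuples of nondecreasing step functions with rational jump points and rational values in $[0,1]$.
2. Set aside the first $\lfloor\sqrt k\rfloor$ observations of sample 1. From the remaining data, compute $\hat{\boldsymbol\beta}_{\mathrm K^{[l]}}$ for $l\le\log k$.
3. Let $\hat{\boldsymbol\beta}_{\rm ad}$ be the candidate $\mathbf e$ that maximizes $\sum_{j\le\sqrt k}(\mathbf e'\mathbf U_{1j})^2$.

This estimator depends on the signs and ranks only, and requires at most $\log k$ eigenvector computations. Its tuning is chosen to keep the proof short, and is not meant as finite-sample advice.

### 3.2 Asymptotic results

Define
$$\Lambda^{(k)}:=\sum_{i=1}^m\gamma_i\,\mathcal J(\lambda_i,p_i^{(k)}).$$
If $\Lambda^{(k)}\le1$, put $\rho^{(k)}:=0$. Otherwise, let $\rho^{(k)}$ be the root in $(0,1)$ of
$$(1-\rho)\sum_{i=1}^m\gamma_i\int_0^1\frac{\bar a_i^2(u)}{1+\rho\,\bar a_i(u)}\,\mathrm du=1.\tag{3.2}$$
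The root is unique, because the left-hand side decreases strictly from $\Lambda^{(k)}$ to $0$. Let
$$\mathcal R^{(k)}:=\inf_{\hat{\boldsymbol\beta}}\sup_{\boldsymbol\beta}\mathrm E\big[1-(\hat{\boldsymbol\beta}{}'\boldsymbol\beta)^2\big]$$
be the *parametric* minimax risk, for which estimators may use all the data and the true $f_i$, $\sigma_i$ and $\lambda_i$.

**Proposition 3.1** *Let (A1)–(A3) hold, with $\limsup\Lambda^{(k)}<1$. If $\boldsymbol\beta$ is uniform on the unit sphere, then $\mathrm E(\hat{\boldsymbol\beta}{}'\boldsymbol\beta)^2\to0$ for every sequence of estimators. In particular, $\mathcal R^{(k)}\to1$.*

**Proposition 3.2** *Let (A1)–(A3) hold. For every sequence of unit vectors $\boldsymbol\beta$:*

*(i) if $\liminf\Lambda^{(k)}>1$, then $\liminf\rho^{(k)}>0$ and $(\hat{\boldsymbol\beta}{}'_{\mathrm K^*}\boldsymbol\beta)^2=\rho^{(k)}+o_{\rm P}(1)$;*

*(ii) $(\hat{\boldsymbol\beta}{}'_{\rm ad}\boldsymbol\beta)^2\ge\rho^{(k)}-o_{\rm P}(1)$.*

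Thus $\Lambda=1$ is the exact threshold, and one R-estimator attains it throughout the class. For deciding whether the component can be found at all, nothing is gained from knowing the densities or from unlimited computation.

Above the threshold, we do not claim that a spectral estimator has the smallest risk. The next result shows that signs and ranks nevertheless carry asymptotically all the information.

**Proposition 3.3** *Let (A1)–(A3) hold. There are integers $N_k=o(k)$ and estimators with maximal risk at most $\mathcal R^{(k)}+o(1)$ that use only the signs and ranks of the data and $N_k$ additional signs from population 1. These estimators depend on the $f_i$'s and $\lambda_i$'s.*

This is the counterpart of the efficiency theorem of HPV in a regime where the sample sizes are only of order $k$.

We can now say when the ranks matter. Let $\Lambda_0:=\sum_i\gamma_i\lambda_i^2$ be the $m$-sample BBP index.

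**Corollary 3.1** *Let (A1)–(A3) hold.*

*(i) $\Lambda_0\le\Lambda^{(k)}\le\sum_i\gamma_i\mathcal J_{\rm unif}(\lambda_i)$.*

*(ii) $\Lambda^{(k)}\to\Lambda_0$ if and only if $k^2\,\mathrm{Var}(\log d_{i1})\to\infty$ for every $i$.*

*(iii) If $\Lambda_0<1$ and $\boldsymbol\beta$ is uniform, every estimator based on the signs alone has overlap $o_{\rm P}(1)$.*

For the power-exponential density $f(r)=\exp(-r^{2\eta})$, we have $k^2\mathrm{Var}(\log d)=b^2\psi_1(b)\in[b,b+1]$, where $b=k/(2\eta)$ and $\psi_1$ is the trigamma function. Ranks therefore move the threshold exactly when $\eta$ is at least of order $k$. One such sample is enough, however heavy the tails of the others. Gaussian samples, and Student samples with fixed degrees of freedom, contribute $\gamma_i\lambda_i^2$ in the limit.

## 4 R-estimation in PCA

Let $m=1$ and drop the index $i$. By Jensen's inequality in (3.2),
$$\rho^{(k)}\ge\frac{(\gamma\lambda^2-1)_+}{\gamma\lambda^2+\lambda}.$$
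The right-hand side is the limiting overlap of classical PCA for Gaussian data. The estimator $\hat{\boldsymbol\beta}_{\rm ad}$ thus asymptotically achieves at least this value under every law satisfying (A2), including the Cauchy. Under light tails, it can succeed where the usual methods fail.

**Proposition 4.1** *Let (A1) and (A3) hold with $m=1$, and let the observations be uniform on an ellipsoid. Assume that*
$$1/\mathcal J_{\rm unif}(\lambda)<\gamma<1/\lambda^2 .$$
*Then the overlaps of $\hat{\boldsymbol\beta}_{\mathrm K^*}$ and $\hat{\boldsymbol\beta}_{\rm ad}$ are at least $\rho-o_{\rm P}(1)$ for a constant $\rho>0$. The leading eigenvectors of $\sum_j\mathbf X_j\mathbf X_j'$, of $\sum_j\mathbf U_j\mathbf U_j'$, and of (3.1) with van der Waerden scores all have overlap $o_{\rm P}(1)$.*

By Proposition 2.1(ii), the two ends of this interval differ by a factor of more than $3+3/\lambda$. For $\lambda=0.1$, classical PCA needs $n/k>100$, whereas the true threshold lies between $2.32$ and $3.04$.

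The optimal score has a geometric meaning here. It vanishes for $u\le(1+\lambda)^{-1/2}$, which is the fraction of the ellipsoid's volume lying in its inscribed ball. Observations in that ball have uniformly distributed signs, so they only add noise.

## 5 Final comments

The critical case $\Lambda^{(k)}\to1$ is not settled here. Negative spikes and several common components are not treated.

Unknown centers are not treated either. Proposition 3.1 applies to them a fortiori, but our upper bounds do not. We do not expect the fixed-dimensional orthogonality between location and shape to carry over, because an error of the size of the sample mean's changes the left-hand side of (2.2) by an amount of order one.

## A Appendix

### A.1 Proof of Proposition 2.1

**(i) and (ii).** Use (2.1). Given $\zeta=z$, the density of $(S,Y)$ is
$$(1+\lambda)^{-1/2}\varphi(s)\,e^{y-z}\,\mathbb 1\{hs^2/2\ge y-z\}.$$
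Hence, given $(Y,\zeta)$, $S$ is a standard normal conditioned on $|S|\ge C$, where $C:=\sqrt{2(Y-\zeta)_+/h}$. It follows that
$$a(Y)=\mathrm E[\alpha(C)\mid Y]\ge0 .$$
Since $p$ is log-concave, the kernel $p(y-w)$ has monotone likelihood ratio, so $a$ is nondecreasing.

The variable $Y-\zeta$ is independent of $\zeta$. Its density at $x$ is $2(1+\lambda)^{-1/2}e^x\bar\Phi(c)$, with $c=\sqrt{2x_+/h}$. Multiplying by $\alpha(c)$ gives $2\sqrt{x_+/(\pi\lambda)}\,e^{-x/\lambda}$, which is $\lambda$ times the density of $\lambda\chi_3^2/2$. With $Y^*:=\zeta+\lambda\chi^2_3/2$ (independent summands), we obtain, for $\psi\ge0$,
$$\mathrm E[\alpha(C)\psi(Y,\zeta)]=\lambda\,\mathrm E\,\psi(Y^*,\zeta).\tag{A.1}$$
In particular, the densities $g$ of $Y$ and $g^*$ of $Y^*$ satisfy $ag=\lambda g^*$.

By Jensen's inequality, $\mathcal J\le\mathrm E\,\alpha^2(C)$, with equality if $\zeta$ is constant. By (A.1), $\mathrm E\,\alpha^2(C)=\mathcal J_{\rm unif}(\lambda)$. The Mills ratio inequalities $c^2<\alpha(c)<c^2+1$, for $c>0$, give the bounds on $\mathcal J_{\rm unif}$. The lower bound on $\mathcal J$ is the inequality $\mathrm{Var}\,a(Y)\ge\mathrm{Cov}^2(S^2,Y)/\mathrm{Var}\,Y$.

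**(iii).** Fix $u\in(0,1)$ and define $y=y_\lambda(u)$ by $\mathrm P(Y^*>y)=u$. Recall that $Y=\xi+\lambda\chi_1^2/2$. The survival functions of $Y$ and $Y^*$ are continuously differentiable in $(\lambda,y)$, and $g^*(y)>0$. Implicit differentiation and (A.1) give
$$\lambda\,\partial_\lambda y=\mathrm E[Y^*-\zeta\mid Y^*=y]=\frac{\mathrm E[\alpha(C)(Y-\zeta)\mid Y=y]}{\mathrm E[\alpha(C)\mid Y=y]}\ge\mathrm E[Y-\zeta\mid Y=y].$$
The inequality holds because $\alpha(C)$ is a nondecreasing function of $Y-\zeta$. Consequently,
$$\lambda\frac{\mathrm d}{\mathrm d\lambda}\mathrm P(Y>y_\lambda(u))=g(y)\big\{\mathrm E[Y-\xi\mid Y=y]-\lambda\,\partial_\lambda y\big\}\le g(y)\,\mathrm E[\mathcal E\mid Y=y].$$
A size-biased exponential is a sum of two independent exponentials. The right-hand side therefore equals $\int_y^\infty e^{y-x}g(x)\,\mathrm dx$, which is at most $\mathrm P(Y>y)$. Thus
$$H_\lambda(u):=\lambda^{-1}\mathrm P(Y>y_\lambda(u))$$
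is nonincreasing in $\lambda$.

Put $b_\lambda(u):=a(y_\lambda(u))$, a positive nonincreasing function of $u$. From $ag=\lambda g^*$,
$$H_\lambda(u)=\int_0^u\frac1{b_\lambda},\qquad\frac{\mathcal J(\lambda,p)}\lambda=\int_0^1b_\lambda .$$
Let $\lambda'<\lambda$. The function $b_{\lambda'}^2$ is a mixture of indicators of intervals $(0,u)$, so $H_\lambda\le H_{\lambda'}$ yields $\int b_{\lambda'}^2/b_\lambda\le\int b_{\lambda'}$. By the Cauchy–Schwarz inequality,
$$\Big(\int b_{\lambda'}\Big)^2\le\int\frac{b_{\lambda'}^2}{b_\lambda}\int b_\lambda\le\int b_{\lambda'}\int b_\lambda .$$
This proves (iii).

**(iv).** De Bruijn's identity and Tweedie's formula, applied conditionally on $Y$, give
$$\Psi(q)=\int_0^q\frac{\Delta(t)}{2(1-t)^2}\,\mathrm dt,\qquad\Delta(t):=\mathrm E\big(\mathrm E[S\mid V_t,Y]-\sqrt t\,V_t\big)^2 .\tag{A.2}$$
Fix $t\in(0,1)$ and let $\lambda':=\lambda(1-t)/(1+t\lambda)$. Given $V_t=v$, $S$ is normal with mean $\nu:=\sqrt t(1+\lambda')v$ and variance $\tau^2:=\lambda'/h$. Under this conditional law, for $s\ge0$,
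$$\mathrm E\,e^{-sS^2}=\frac{\ell(s)}{(1+2s\tau^2)^{1/2}},\qquad\mathrm E[Se^{-sS^2}]=\frac{\nu\,\ell(s)}{(1+2s\tau^2)^{3/2}},$$
where $\ell(s):=\exp(-s\nu^2/(1+2s\tau^2))$ is the Laplace transform of a compound Poisson variable $W\ge0$. Take a standard normal $Z'$, with $Z'$, $W$ and $\xi$ independent. Uniqueness of Laplace transforms gives, for bounded $\psi$,
$$\mathrm E\,\psi(S^2)=\mathrm E\,\psi(\tau^2Z'^2+W),\qquad\mathrm E[S\psi(S^2)]=\nu\,\mathrm E[Z'^2\psi(\tau^2Z'^2+W)].$$

Let $Y':=\xi+\lambda'Z'^2/2$, which is model (2.3) with spike $\lambda'$. Given $V_t=v$, the variable $Y$ has the law of $Y'+hW/2$, and
$$\mathrm E[S\mid V_t=v,Y=y]-\sqrt t\,v=\sqrt t\,v\;\mathrm E\big[(1+\lambda')Z'^2-1\,\big|\,Y'+hW/2=y\big].$$
Conditioning on $(Y',W)$ shows that the last conditional expectation has second moment at most $\mathcal J(\lambda',p)$. By (iii),
$$\Delta(t)\le t(1+t\lambda)\,\mathcal J(\lambda',p)\le t(1+t\lambda)\frac{\lambda'}\lambda\,\mathcal J(\lambda,p)=t(1-t)\,\mathcal J(\lambda,p).$$
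Since $\kappa'(t)=t/(2(1-t))$, the result follows from (A.2). $\square$

### A.2 Passing to a limit model

Each asymptotic statement can be proved by extracting, from an arbitrary subsequence, a further subsequence along which it holds. Consider one sample, drop its index, and let $S^{(k)}:=\sqrt k\,\boldsymbol\beta'\mathbf U$.

Write $\varphi_k$ for the density of $S^{(k)}$ when $\mathbf U$ is uniform. Its actual density is
$$\varphi_k(s)(1+\lambda)^{-1/2}(1-hs^2/k)^{-k/2}.\tag{A.3}$$
By Scheffé's lemma, $S^{(k)}\to S$ in total variation.

We may write $\mathbf U=\mathbf V^{1/2}\mathbf U_0/\|\mathbf V^{1/2}\mathbf U_0\|$, with $\mathbf V=\mathbf I_k+\lambda\boldsymbol\beta\boldsymbol\beta'$ and $\mathbf U_0$ uniform. The denominator is at least one, so each moment of $S^{(k)}$ is bounded in $k$. Together with rotational symmetry about $\boldsymbol\beta$, this gives, for every unit vector $\mathbf e$,
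$$\mathrm E[k(\mathbf e'\mathbf U)^2]=1+c_k\big((\mathbf e'\boldsymbol\beta)^2-k^{-1}\big),\qquad\mathrm E[k^2(\mathbf e'\mathbf U)^4]\le3(1+\lambda)^2,\tag{A.4}$$
where $c_k\to\lambda$.

**Lemma A.1** *Every subsequence has a further subsequence along which the following holds in each sample. For some increasing transform $Y^{(k)}$ of $\|\mathbf X\|$, the pair $(S^{(k)},Y^{(k)})$ converges in total variation to a pair $(S,Y)$ such that either*

*(a) $Y$ is uniform on $(0,1)$ and independent of $S$, which is the case if $\mathrm{Var}\,\xi\to\infty$; or*

*(b) $(S,Y)$ follows (2.3) for some $p\in\mathcal P$.*

*Define $a$, $\bar a$, $\mathcal J$, $\Psi$, $\Lambda$ and $\rho$ from the limit pairs. Then Proposition 2.1(i) and (iv) hold for them. The finite-$k$ functions $\bar a$ converge a.e. to their limit versions, $\Lambda^{(k)}\to\Lambda$, and $\rho^{(k)}\to\rho$. Moreover, if $L_k$ is the density of $(S^{(k)},Y^{(k)})$ with respect to $\varphi_k\otimes\mathrm P_{Y^{(k)}}$, then*
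$$\limsup\mathrm E\log L_k\le\Psi(1)<\infty .\tag{A.5}$$

**Proof.** A log-concave density satisfies $\|p\|_\infty^2\mathrm{Var}\,\xi\le1$ and $\|p(\cdot-c)-p\|_1\le2|c|\,\|p\|_\infty$.

Suppose that $\mathrm{Var}\,\xi\to\infty$. By (2.2), the law of $(S^{(k)},\|\mathbf X\|)$ then approaches the product of its marginals in total variation. The probability integral transform of $\|\mathbf X\|$ gives (a). In this case $a\equiv\lambda$, and
$$\Psi(q)=\tfrac12\big(q\lambda-\log(1+q\lambda)\big)\le q^2\lambda^2/4\le\lambda^2\kappa(q).$$

Otherwise the variances are bounded along a subsequence. The centered densities are then tight and, as $p\le1$, equicontinuous under translation in $L^1$. A further subsequence converges in $L^1$ and a.e. to an element of $\mathcal P$, and (2.2) gives (b).

The same argument shows that model (2.3) with $p=p^{(k)}$, similarly transformed, converges in total variation to the same limit. The density of $Y$ and its product with $1+a$ thus converge in $L^1$. Hence $a(Y)$ converges in law, with bounded fourth moments. This gives the convergence of $\bar a$, $\Lambda^{(k)}$ and $\rho^{(k)}$.

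For (A.5), note that $\log L_k$ converges in law to the corresponding log-density of the limit pair, whose mean is $\Psi(1)$. It is enough to find a uniformly integrable upper bound. Since $f$ is nonincreasing, $L_k(s,y)$ is nondecreasing in $|s|$. As it integrates to one against $\varphi_k$,
$$\log L_k(s,y)\le-\log\int_{|t|\ge|s|}\varphi_k(t)\,\mathrm dt .$$
Under $\varphi_k$, the right-hand side is standard exponential. Take $r>1$ with $rh<1$. Because $1-hx\ge(1-x)^h$ on $[0,1]$, the density ratio in (A.3) is bounded in $L^r(\varphi_k)$ for large $k$. Hölder's inequality gives the required uniform integrability. $\square$

From now on we work along such a subsequence, and $\bar a_i$, $\Psi_i$, $\Lambda$ and $\rho$ refer to the limit pairs.

### A.3 Proofs of Propositions 3.1 and 3.3

Let $\boldsymbol\beta$ be uniform. Write $\mathcal X$ for the data, $\mathcal U$ for their signs and ranks, and $I(\cdot\,;\cdot)$ for mutual information. Let $\mathrm Q$ be the law under which the norms keep their distribution, while the signs are i.i.d. uniform and independent of the norms. Then
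$$D:=\mathrm{KL}(\mathrm P_{\mathcal X}\|\mathrm Q)=\sum_in_i\,\mathrm E\log L_{k,i}-I(\boldsymbol\beta;\mathcal X).\tag{A.6}$$

For a finite partition $B$ of $\mathbb R$ into intervals, a superscript $B$ indicates that each $Y^{(k)}$ or $Y$ is replaced by the interval containing it. We have $\Psi_i^B\le\Psi_i$, and $\Psi_i^B(1)\to\Psi_i(1)$ along a suitable sequence of refinements.

**Lemma A.2** *We have $I(\boldsymbol\beta;\mathcal X\mid\mathcal U)=o(k)$.*

**Proof.** Subtract from (A.6) its analogue for $\mathcal X^B$. Using $D^B\le D$, (A.5) and the lower semicontinuity of KL, we get
$$I(\boldsymbol\beta;\mathcal X)-I(\boldsymbol\beta;\mathcal X^B)\le k\sum_i\gamma_i\big(\Psi_i(1)-\Psi_i^B(1)\big)+o(k).$$
The data $\mathcal X^B$ are determined by $\mathcal U$ and the counts of each sample in each interval. These counts have entropy $O(\log k)$, so $I(\boldsymbol\beta;\mathcal U)\ge I(\boldsymbol\beta;\mathcal X^B)-O(\log k)$. Refining $B$ completes the proof. $\square$

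The next lemma uses Theorem 1 of Barbier *et al.* (2019), for a Gaussian prior and discrete outputs. For a finite family $\pi=(\pi_y)$ of nonnegative functions, let $T_q\pi_y(v):=\mathrm E\,\pi_y(\sqrt q\,v+\sqrt{1-q}\,Z)$ and
$$\Psi_\pi(q):=\sum_y\mathrm{Ent}(T_q\pi_y),\qquad\mathrm{Ent}(\psi):=\mathrm E[\psi(Z)\log\psi(Z)]-\mathrm E\psi(Z)\log\mathrm E\psi(Z).$$
Each term of this sum is nondecreasing in $q$.

> **Theorem (Barbier *et al.*).** Let $\mathbf b,\mathbf x_1,\dots,\mathbf x_N$ be i.i.d. $\mathcal N(\mathbf 0,\mathbf I_k)$, with $N/k\to\theta\in(0,\infty)$. Given these vectors, draw independent labels $y_j$ from a finite set with probabilities $\pi_y(\mathbf b'\mathbf x_j/\sqrt k)$, where the $\pi_y$ are fixed continuous functions. Then
> $$k^{-1}I\big(\mathbf b;(\mathbf x_j,y_j)_{j\le N}\big)\to\inf_{0\le q<1}\big\{\theta\big(\Psi_\pi(1)-\Psi_\pi(q)\big)+\kappa(q)\big\}.\tag{A.7}$$

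We also need a comparison inequality. Let $\mathrm P_{\mathbf b}$ and $\mathrm P'_{\mathbf b}$ be laws indexed by a random $\mathbf b$. Suppose that, for all $\mathbf b$, they are within $\delta\in(0,1)$ in total variation, and that $\mathrm{dP}'_{\mathbf b}/\mathrm{dQ}_0\le M'$ for a fixed probability $\mathrm Q_0$. The informations $I_n$ and $I_n'$ about $\mathbf b$ in $n$ i.i.d. draws then satisfy
$$I_n'\le I_n+n\big\{\delta\log(M'/\delta)+\mathrm H(\delta)\big\},\tag{A.8}$$
where $\mathrm H$ is the binary entropy.

To see this, write both laws as mixtures with a common component of weight $1-\delta$. Let $I^0$ be the information in the component indicators and the draws from the common component. Hiding the indicators costs at most $n\mathrm H(\delta)$, so $I_n\ge I^0-n\mathrm H(\delta)$. The other component of $\mathrm P'_{\mathbf b}$ has density at most $M'/\delta$, so $I_n'\le I^0+n\delta\log(M'/\delta)$.

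**Lemma A.3** *If $\Lambda\le1$, then $D=o(k)$.*

**Proof.** By (A.5) and (A.6), it suffices to show that, for each partition $B$,
$$\liminf k^{-1}I(\boldsymbol\beta;\mathcal X)\ge\sum_i\gamma_i\Psi_i^B(1).\tag{A.9}$$
We approximate the data by the accepted points of a rejection sampler to which (A.7) applies.

*Step 1: truncation.* Let $\gamma:=\sum_i\gamma_i$. For a label $y=(i,A)$ with $A\in B$, put
$$\ell_y(s):=\frac{\gamma_i}\gamma(1+\lambda_i)^{-1/2}e^{h_is^2/2}\,\mathrm P(Y_i\in A\mid S_i=s),$$
where $h_i:=\lambda_i/(1+\lambda_i)$. These functions are continuous. By Proposition 2.1(iv),
$$\gamma\Psi_\ell=\sum_i\gamma_i\Psi_i^B\le\Lambda\kappa\le\kappa .$$
Let $\tilde\ell_y:=\min(\ell_y,M)/z_M$, where $z_M:=\sum_y\mathrm E\min(\ell_y(Z),M)$. Since $\Psi_\ell(1)<\infty$, we have $(1-z_M)\log M\to0$ as $M\to\infty$. By dominated convergence, $\Psi_{\tilde\ell}\to\Psi_\ell$ pointwise on $[0,1]$.

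Fix $\varepsilon\in(0,1)$. The functions $\Psi_{\tilde\ell}$ are nondecreasing, and $\kappa$ is continuous with $\kappa(1-)=\infty$. Checking a finite grid of values of $q$ therefore shows that $\gamma\Psi_{\tilde\ell}\le\kappa+\varepsilon$ on $[0,1)$ for all large $M$.

*Step 2: the sampler.* For small $\eta>0$, let $\pi_y:=\eta\tilde\ell_y$, and add a rejection label with probability $\pi_\varnothing:=1-\sum_y\pi_y$. Apply (A.7) with $\theta=(1-\varepsilon)\gamma/\eta$. The rejection label contributes a nonnegative term to $\Psi_\pi(1)-\Psi_\pi(q)$. The limit in (A.7) is thus at least
$$(1-\varepsilon)\gamma\Psi_{\tilde\ell}(1)-\varepsilon .$$
Condition the prior on $|\,\|\mathbf b\|/\sqrt k-1|\le k^{-1/4}$. This event has probability tending to one, and the information is $O(k)$ under any prior, so the conditioning costs $o(k)$. The direction $\boldsymbol\beta:=\mathbf b/\|\mathbf b\|$ remains uniform.

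*Step 3: removing the rejected points.* Let $\mathrm P'_{\mathbf b}$ be the law of $(\mathbf x,y)$ given acceptance, and let $n':=\lfloor(1-\varepsilon/2)\gamma k\rfloor$. Given $\mathbf b$, the sample can be assembled from three independent sources: the set of rejected indices, a sequence of rejected points, and a sequence of draws from $\mathrm P'_{\mathbf b}$. Information is subadditive over such sources.

The set of indices carries information $O(\log k)$, as its cardinality is sufficient. A rejected point has density $1+O(\eta)$ with respect to $\mathcal N(\mathbf 0,\mathbf I_k)$, so $N$ of them carry $O(\eta^2N)=O(\eta k)$. The constants here depend on $M$ and $B$, but not on $\eta$. More than $n'$ accepted draws are needed with probability $o(1)$, and each carries bounded information. Therefore
$$\liminf k^{-1}I'_{n'}\ge(1-\varepsilon)\gamma\Psi_{\tilde\ell}(1)-\varepsilon-O(\eta).\tag{A.10}$$

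*Step 4: comparison with the data.* Define $\mathrm P_{\mathbf b}$ as follows. Choose population $i$ with probability $\gamma_i/\gamma$ and draw one observation from it. Report its label $y$, and its sign multiplied by an independent $\chi_k$ variable. Except on an event of probability $o(1)$ independent of $\mathbf b$, $n'$ such draws can be produced from $\mathcal X$. Each draw carries bounded information by (A.5), so $I_{n'}\le I(\boldsymbol\beta;\mathcal X)+o(k)$.

With respect to the product of $\mathcal N(\mathbf 0,\mathbf I_k)$ and counting measure, $\mathrm P_{\mathbf b}$ has a density $\ell_{k,y}(\sqrt k\,\boldsymbol\beta'\mathbf x/\|\mathbf x\|)$. Lemma A.1 shows that $\ell_{k,y}\varphi_k\to\ell_y\varphi$ in $L^1$. The density of $\mathrm P'_{\mathbf b}$ is $(1+o(1))\tilde\ell_y(\mathbf b'\mathbf x/\sqrt k)$.

As $\tilde\ell_y$ is bounded and continuous, the two laws are within $1-z_M+o(1)$ in total variation, uniformly in $\mathbf b$. So (A.8) applies for large $k$, with $\delta=1-z_M+1/M$ and $M'=O(M)$. The expression in braces in (A.8) tends to zero as $M\to\infty$. Combine this with (A.10), and let successively $\eta\to0$, $M\to\infty$ and $\varepsilon\to0$. This gives (A.9). $\square$

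**Proof of Proposition 3.1.** Suppose that $\mathrm E(\hat{\boldsymbol\beta}{}'\boldsymbol\beta)^2\ge2c>0$ along a subsequence, so that the overlap is at least $c$ with probability at least $c$. Add $N=\lfloor\delta k\rfloor$ observations to sample 1, with signs $\mathbf U_l^*$. Choose $\delta>0$ so small that Lemma A.3 applies to the enlarged data. Consider the event
$$A:=\Big\{N^{-1}\sum_{l\le N}k(\hat{\boldsymbol\beta}{}'\mathbf U^*_l)^2>1+\lambda_1c/2\Big\}.$$
By (A.4) and Chebyshev's inequality, $\mathrm P(A)\ge c-o(1)$.

Under $\mathrm Q$, the summands are i.i.d., with moments bounded by those of $\chi_1^2$. Chernoff's bound gives $\mathrm Q(A)\le e^{-c'k}$ for some $c'>0$. Hence
$$D\ge\mathrm P(A)\log(1/\mathrm Q(A))-\log2\ge(cc'-o(1))k,$$
which contradicts Lemma A.3. $\square$

**Proof of Proposition 3.3.** We use a chain-rule device related to the pinning argument of Montanari (2008). Let $\iota_k:=I(\boldsymbol\beta;\mathcal X\mid\mathcal U)$ and $N_k:=\lceil\sqrt{k(1+\iota_k)}\rceil$. By Lemma A.2, $N_k=o(k)$ and $\iota_k/N_k\to0$. For additional signs $\mathbf U_l^*$ from population 1,
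$$\sum_{0\le l<N_k}I(\mathbf U^*_{l+1};\mathcal X\mid\mathcal U,\mathbf U_1^*,\dots,\mathbf U^*_l)=I(\mathbf U_1^*,\dots,\mathbf U_{N_k}^*;\mathcal X\mid\mathcal U)\le\iota_k .$$
Choose an $l$ whose term is at most $\iota_k/N_k$. Let $\mathcal G_0$ and $\mathcal G_1$ be generated by $\mathbf U_1^*,\dots,\mathbf U_l^*$ together with $\mathcal U$ and $\mathcal X$, respectively.

For $r=0,1$, let $\Pi_r$ be the law of $\mathbf U^*_{l+1}$ given $\mathcal G_r$, and let $\mathbf M_r:=\mathrm E[\boldsymbol\beta\boldsymbol\beta'\mid\mathcal G_r]$. By the choice of $l$, $\mathrm E\,\mathrm{KL}(\Pi_1\|\Pi_0)\to0$. Take a unit vector $\mathbf e$ and put $\psi(\mathbf u):=k(\mathbf e'\mathbf u)^2$. The Cauchy–Schwarz inequality and (A.4) give
$$c_k^2\big(\mathbf e'(\mathbf M_1-\mathbf M_0)\mathbf e\big)^2\le2\int\psi^2\,\mathrm d(\Pi_0+\Pi_1)\int\big(\sqrt{\mathrm d\Pi_1}-\sqrt{\mathrm d\Pi_0}\big)^2\le12(1+\lambda_1)^2\,\mathrm{KL}(\Pi_1\|\Pi_0).$$
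Thus $\mathrm E\|\mathbf M_1-\mathbf M_0\|_{\rm op}\to0$.

The Bayes risk based on $\mathcal G_r$ is $1-\mathrm E\,\lambda_{\max}(\mathbf M_r)$, and for $r=1$ it is at most $\mathcal R^{(k)}$. A unit vector drawn uniformly from the leading eigenspace of $\mathbf M_0$ therefore has Bayes risk at most $\mathcal R^{(k)}+o(1)$. This estimator is orthogonally equivariant, so its risk does not depend on $\boldsymbol\beta$. $\square$

### A.4 Proof of Proposition 3.2

For an $m$-tuple of functions, write $\langle\psi\rangle:=\sum_i\gamma_i\int_0^1\psi_i$. The following lemma adapts the argument of Lu and Li (2020) to signs and ranks.

**Lemma A.4** *Let the scores be nondecreasing, with values in $[0,c]$ for some $c<1$, and converge a.e. to $K=(K_1,\dots,K_m)$. Put $w:=K/(1-K)$. If $\langle\bar aw\rangle=1$ and $\langle w^2\rangle<1$, then the overlap of the spectral R-estimator converges in probability to*
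$$\frac{1-\langle w^2\rangle}{1+\langle\bar aw^2\rangle}.$$

**Proof.** Take $\boldsymbol\beta$ to be the first basis vector. Index all observations by $j$, and write $\omega_j$ for their scores and $S_j:=\sqrt k\,\boldsymbol\beta'\mathbf U_j$. By rotational symmetry about $\boldsymbol\beta$,
$$\mathbf U_j=\big(S_j/\sqrt k,\ (1-S_j^2/k)^{1/2}\,\mathbf G_j'/\|\mathbf G_j\|\big)',$$
where the $\mathbf G_j$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_{k-1})$ and independent of all $(S_j,\omega_j)$. Given all $|S_j|$, $\omega_j$ and $\mathbf G_j$, the signs of the $S_j$ are i.i.d. symmetric.

Both $\max_jS_j^2/k$ and $\max_j|\,\|\mathbf G_j\|^2/k-1|$ are $o_{\rm P}(1)$. Up to $o_{\rm P}(1)$ in operator norm, $\mathbf S_{\mathrm K}$ therefore equals
$$\mathbf M:=\begin{pmatrix}s&\mathbf v'\\\mathbf v&\mathbf P\end{pmatrix},\qquad s:=\frac1k\sum_j\omega_jS_j^2,\quad\mathbf v:=\frac1k\sum_j\omega_jS_j\mathbf G_j,\quad\mathbf P:=\frac1k\sum_j\omega_j\mathbf G_j\mathbf G_j'.$$
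Lemma A.1, the Glivenko–Cantelli theorem and the moment bounds on $S_j$ give, in probability and for continuous $\psi$,
$$k^{-1}\sum_j\psi(\omega_j)\to\langle\psi(K)\rangle,\qquad k^{-1}\sum_j\psi(\omega_j)S_j^2\to\langle(1+\bar a)\psi(K)\rangle .\tag{A.11}$$

Up to their order, the weights in $\mathbf P$ are deterministic. Define the convex function
$$z(t):=1/t+\langle K/(1-tK)\rangle,\qquad0<t<1/c .$$
We use the following consequence of Silverstein and Choi (1995) and Bai and Silverstein (1998). If $z'(t)<0$, there is an $\epsilon>0$ such that $\lambda_{\max}(\mathbf P)\le z(t)-\epsilon$ with probability tending to one, and $\mathbf R:=(z(t)\mathbf I-\mathbf P)^{-1}$ satisfies $k^{-1}\mathrm{tr}\,\mathbf R\to t$ in probability. This applies for $t$ near 1, since $z'(1)=\langle w^2\rangle-1<0$.

The Sherman–Morrison formula and concentration of Gaussian quadratic forms give
$$k^{-1}\mathbf G_j'\mathbf R\mathbf G_j=t/(1-t\omega_j)+o_{\rm P}(1),$$
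uniformly in $j$. The matrix $(k^{-1}\mathbf G_j'\mathbf R\mathbf G_l)_{j,l}$ has operator norm $O_{\rm P}(1)$, hence squared Frobenius norm $O_{\rm P}(k)$. With respect to the signs of the $S_j$, the off-diagonal part of $\mathbf v'\mathbf R\mathbf v$ thus has mean zero and variance $O_{\rm P}(\max_jS_j^4/k)=o_{\rm P}(1)$.

Let $\Theta_k(z):=z-s-\mathbf v'(z\mathbf I-\mathbf P)^{-1}\mathbf v$. By (A.11), for $t$ near 1,
$$\Theta_k(z(t))\to1/t-\langle\bar aK/(1-tK)\rangle$$
in probability. The limit vanishes at $t=1$, where its derivative with respect to $z$ is $(1+\langle\bar aw^2\rangle)/(1-\langle w^2\rangle)$.

To the right of the spectrum of $\mathbf P$, the function $\Theta_k$ is increasing and concave. Its root $\hat z$ is the largest eigenvalue of $\mathbf M$, and the corresponding unit eigenvector has squared first coordinate $1/\Theta_k'(\hat z)$. Monotonicity gives $\hat z\to z(1)$, and concavity gives the convergence of the derivative. By interlacing, $\hat z$ is separated from the rest of the spectrum. The $o_{\rm P}(1)$ difference between $\mathbf M$ and $\mathbf S_{\mathrm K}$ therefore does not affect the limiting overlap. $\square$

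**Proof of Proposition 3.2.** If $\Lambda\le1$, then $\rho=0$ and there is nothing to prove. Let $\Lambda>1$, so that $\rho\in(0,1)$.

(i) Multiplying all scores by $1-\rho$ does not change the estimator. For $K=(1-\rho)\bar a/(1+\bar a)$, we have $w=(1-\rho)\bar a/(1+\rho\bar a)$, and (3.2) says that $\langle\bar aw\rangle=1$. Moreover,
$$\langle w^2\rangle+\rho\langle\bar aw^2\rangle=(1-\rho)\langle\bar aw\rangle=1-\rho .$$
Hence $1-\langle w^2\rangle=\rho(1+\langle\bar aw^2\rangle)>0$, and Lemma A.4 gives the limiting overlap $\rho$.

(ii) Take a sequence of elements $K$ of the enumeration converging a.e. to $\bar a/(1+\bar a)$. By dominated convergence and strict monotonicity in $t$, the equation $\langle\bar a\,tK/(1-tK)\rangle=1$ eventually has a root $t$, and these roots tend to $1-\rho$. Apply Lemma A.4 to $tK$. For each $\varepsilon>0$, this yields a fixed element of the enumeration whose limiting overlap exceeds $\rho-\varepsilon$. That element is a candidate for all large $k$.

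By (A.4) and Chebyshev's inequality, the held-out average of $k(\mathbf e'\mathbf U_{1j})^2$ equals $1+\lambda_1(\mathbf e'\boldsymbol\beta)^2+o_{\rm P}(1)$. This holds uniformly over the candidates, because $\log k=o(\sqrt k)$. The selected candidate thus has overlap at least $\rho-\varepsilon-o_{\rm P}(1)$. $\square$

### A.5 Proofs of Corollary 3.1 and Proposition 4.1

**Proof of Corollary 3.1.** Part (i) and the necessity in (ii) follow from Proposition 2.1(ii). Sufficiency is case (a) of Lemma A.1. For (iii), the law of the signs is the same as under Gaussian densities, for which $\mathrm{Var}\,\xi\ge k/2$. Apply (ii) and Proposition 3.1 to those densities. $\square$

**Proof of Proposition 4.1.** The first statement follows from Propositions 2.1(ii) and 3.2.

For the second, write $\mathbf U_j=\mathbf Z_j/\|\mathbf Z_j\|$ with $\mathbf Z_j$ i.i.d. $\mathcal N(\mathbf 0,\mathbf I_k+\lambda\boldsymbol\beta\boldsymbol\beta')$. Normalize $f$ to have support $[0,1]$. Uniformly in $j$, the quantities $\|\mathbf Z_j\|^2/k$ and $\|\mathbf X_j\|^2/\sigma^2$ tend to one in probability. So do the van der Waerden scores divided by $k$, since they are $\chi^2_k$ quantiles of orders $j/(n+1)$. After rescaling, each of the three matrices therefore equals $\mathbf W:=n^{-1}\sum_j\mathbf Z_j\mathbf Z_j'$ up to $o_{\rm P}(1)$ in operator norm. Its leading eigenvector $\hat{\boldsymbol\beta}$ satisfies $\hat{\boldsymbol\beta}{}'\mathbf W\hat{\boldsymbol\beta}=\lambda_{\max}(\mathbf W)-o_{\rm P}(1)$.

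Let $\mathbf A:=\mathbf I_k+\epsilon\boldsymbol\beta\boldsymbol\beta'$, with $\epsilon>0$ so small that the spike $(1+\epsilon)^2(1+\lambda)-1$ is still below $\gamma^{-1/2}$. By Baik and Silverstein (2006), the largest eigenvalues of $\mathbf W$ and $\mathbf{AWA}$ both tend to $(1+\gamma^{-1/2})^2$. Using $\mathbf A^{-1}\hat{\boldsymbol\beta}$ as a test vector,
$$\lambda_{\max}(\mathbf{AWA})\ge\frac{\hat{\boldsymbol\beta}{}'\mathbf W\hat{\boldsymbol\beta}}{1-\big(1-(1+\epsilon)^{-2}\big)(\hat{\boldsymbol\beta}{}'\boldsymbol\beta)^2}.$$
This forces $(\hat{\boldsymbol\beta}{}'\boldsymbol\beta)^2=o_{\rm P}(1)$. $\square$
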